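# SHARP REGRET CONSTANTS FOR SEQUENTIAL COMPOUND TESTING WITH WEAK SIGNALS OR A SLOWLY DRIFTING PRIOR

Claude

*Autonomous unpublished manuscript*

## 1. Introduction and summary

In a sequential compound decision problem one finite decision problem is met $N$ times. The states are arbitrary and are never disclosed, and the $k$th decision may use the first $k$ observations. For linearly independent distributions, Van Ryzin [15] showed that the average risk can be held to at most $cN^{-1/2}$ above that of the best simple procedure. His method is to estimate the empirical distribution of the states and play Bayes against the estimate. Hannan [8] and Samuel [13] had used artificially randomized estimates.

All these procedures treat the past observations symmetrically. This seems harmless, since the standard of comparison ignores the order of the states. We ask how small $c$ can be made, and find that symmetry has a price.

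Consider testing between $P_1\ne P_2$. Let $w(z)$ be the drop in slope of the Bayes envelope at $z\in(0,1)$, and call $z$ a *corner* if $w(z)>0$. Let $I(z)$ be the Fisher information of the family $(1-z)P_1+zP_2$, and put
$$\Lambda(z)=\frac{w(z)}{2\sqrt{I(z)}},\qquad \Lambda=\max_z\Lambda(z),\qquad \rho(z)=z(1-z)I(z).$$
At a corner $0<\rho<1$, and small $\rho$ means a weak signal. By the *constant* we mean the limiting coefficient of $N^{-1/2}$ in the maximum regret. Where a limit is not known to exist, our bounds apply to both the upper and the lower limit. The results are as follows.

**(a)** No procedure has a constant below $\sqrt{1-2/\pi}\,\Lambda\approx0.603\Lambda$. The factor $\sqrt{1-2/\pi}$ is the largest one valid for all testing problems (Theorem 5.2 and Corollary 5.1).

**(b)** No procedure symmetric in the past has a constant below $\sqrt{2/\pi}\,\Lambda\approx0.798\Lambda$, whatever estimates and randomization it uses. This bound is attained when there is a single corner. In every testing problem with a corner, a procedure which discounts old observations does strictly better (Theorems 5.2 and 5.3).

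**(c)** When there is a single corner, the minimax constant is
$$\Lambda\Big\{\sqrt{1-\tfrac2\pi(1-\rho)}+O(\rho^{6/5})\Big\},$$
with an absolute constant in the error term. Thus both the leading term for weak signals and its first correction are determined (Theorems 5.2 and 5.4).

**(d)** In the empirical Bayes problem of [15, Section 6], let the prior drift with total variation at most $V_N$, where $N^{1/2}V_N\to\infty$ and $V_N=o(N)$. Then the minimax constant is exactly $\sqrt{1-2/\pi}\,\Lambda$, for every pair $P_1\neq P_2$ (Theorem 5.1).

The lower bounds in (a) and (b) are proved for a general $m\times n$ loss matrix, so they also limit Theorems 4.1–4.3 of [15]. They hold even when $N$ is known in advance. Our procedures use $N$ and make randomized decisions. We do not determine the exact compound constant at a fixed value of $\rho$.

The lower bounds in [15] restrict how negative the regret of particular procedures can be, and do not address optimality. The closest later work concerns prediction. When past states are disclosed, the factor $\sqrt{2/\pi}$ is minimax, by Cover [5]; see also [6]. For a two-point problem whose gap is constant in time, Bather [1] and Kobzar and Kohn [10] obtained the factor $0.530$. Prediction of arbitrary sequences from noisy feedback is studied in [16], [12] and [3], the last two giving bounds of matching order. Bayraktar, Ekren and Zhang [2] give upper and lower bounds in a related game with partial observation. We know of no earlier sharp constant for undisclosed states that vary in time.

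Section 2 fixes notation, Section 3 gives the general lower bounds, Section 4 constructs the procedures, and Section 5 contains the main theorems.

## 2. Preliminaries

**2.1. The problem.** In the component problem the state is $\theta\in\{1,\dots,m\}$, the observation has density $f_\theta$ with respect to a measure $\mu$, and there are $n$ decisions with finite losses. Each component rule has a risk vector $r\in\mathbb R^m$. The Bayes envelope $\phi(p)=\min_r(p,r)$ is a concave function of the prior $p$. For any vector $p$ write $f_p=\sum_\theta p_\theta f_\theta$.

Let $\mathbf p=(p_1,\dots,p_N)$ be a sequence of priors with average $\bar p$. The pairs $(\theta_k,X_k)$ are independent, and $\theta_k$ has distribution $p_k$. At stage $k$ a procedure $\mathbf t$ selects a distribution on the decisions as a function of $X_1,\dots,X_k$. Fixing $X_1,\dots,X_{k-1}$ leaves a component rule, whose risk vector we call $r_k$. The total regret is
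$$D_N(\mathbf p,\mathbf t)=\sum_{k=1}^N E(p_k,r_k)-N\phi(\bar p).\tag{2.1}$$
The *compound case* is that in which every $p_k$ is degenerate. Then $D_N/N$ is the regret function (2.12) of [15]. The *drifting case* is that in which $\sum_k\|p_{k+1}-p_k\|_\infty\le V_N$, where throughout
$$N^{1/2}V_N\to\infty,\qquad V_N/N\to0.\tag{V}$$

**2.2. Notation.** Let $\gamma$ be the standard normal density and $Q$ its upper tail, and let
$$U(x)=\int_x^\infty Q(y)\,dy=\gamma(x)-xQ(x).$$
Integration by parts gives
$$8\int_0^\infty Q\gamma\,dx=1,\qquad 8\int_0^\infty xQ^2\,dx=8\int_0^\infty\gamma\,(Q-x\gamma)\,dx=1-\frac2\pi.\tag{2.2}$$
Put
$$\kappa_0=\sqrt{1-2/\pi},\qquad \kappa(v)=\{(1-v)\kappa_0^2+v\}^{1/2}=\{1-2(1-v)/\pi\}^{1/2}.$$
The letter $C$ denotes constants not depending on $N$ or $\mathbf p$.

**2.3. Decision procedures.** A procedure is *symmetric* if, for each $k$, its $k$th decision function is invariant under permutations of $X_1,\dots,X_{k-1}$. Artificial randomization can be integrated out without changing (2.1). The procedures of [8], [13] and [15] are then symmetric.

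Define $\mathcal R_N$ and $\mathcal B_N$ as
$$N^{-1/2}\inf_{\mathbf t}\sup_{\mathbf p}D_N(\mathbf p,\mathbf t)$$
in the compound and drifting cases respectively. Define $\mathcal R^s_N$ and $\mathcal B^s_N$ in the same way, with $\mathbf t$ restricted to be symmetric. By Jensen's inequality, (2.1) is at most the average of the compound regret over states drawn from $\mathbf p$. Hence
$$\mathcal B_N\le\mathcal R_N,\qquad \mathcal B_N^s\le\mathcal R_N^s.\tag{2.3}$$

## 3. Lower bounds for the $m\times n$ problem

Fix a prior $p$ with positive coordinates, and a vector $\zeta$ with $\sum\zeta_\theta=0$ such that $f_\zeta$ is not almost everywhere zero. Put
$$I=\int \frac{f_\zeta^2}{f_p}\,d\mu,\qquad J=\lim_{\varepsilon\downarrow0}\frac{2\phi(p)-\phi(p+\varepsilon\zeta)-\phi(p-\varepsilon\zeta)}{\varepsilon}.$$
By concavity, the quotient is never less than its limit. The ratio $J/\sqrt I$ does not change when $\zeta$ is rescaled, so in the proofs we take $I=1$. Then $Y=f_\zeta/f_p$ is bounded, with mean 0 and variance 1 under $f_p$.

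Let $u\ge0$ be a left-continuous step function on $(0,1]$, and set
$$\alpha_k=N^{-1/2}u(k/N),\qquad p_k^\pm=p\pm\alpha_k\zeta.$$
By (V), both sequences belong to the drifting case for large $N$. Let $A_k$ be the integral of the minimum of the two densities of $(X_1,\dots,X_{k-1})$. Let $A_k^s$ be the same integral after each density has been averaged over permutations.

**LEMMA 3.1.** *For $0<t\le1$ and $k=\lceil tN\rceil$,*
$$A_k\to2Q\Big(\Big\{\int_0^tu^2\Big\}^{1/2}\Big),\qquad A_k^s\to2Q\Big(t^{-1/2}\int_0^tu\Big).$$

PROOF. Let $l=k-1$, $Y_j=Y(X_j)$ and $x^2=\int_0^tu^2$. The case $x=0$ is trivial. The log likelihood ratio is $2\sum_{j\le l}\alpha_jY_j+O(N^{-1/2})$, and $\sum\alpha_jY_j$ is asymptotically $N(\pm x^2,x^2)$ under $\mathbf p^\pm$. Since $A_k$ is the sum of the two errors of the likelihood ratio test, the first limit follows.

For the second, let $e_i$ be the $i$th elementary symmetric polynomial in $Y_1,\dots,Y_l$. Under independent sampling from $f_p$ the $e_i$ are orthogonal, with squared norms $\binom li$. Relative to this law the symmetrized densities are $\sum_i(\pm1)^ib_ie_i$, where $b_i$ is the mean product of $i$ of the numbers $\alpha_1,\dots,\alpha_l$ drawn without replacement.

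Replacing each $\alpha_j$ by their average $\bar\alpha$ replaces $b_i$ by $\bar\alpha^i$, which is the mean product for draws with replacement. The probability of a repetition in $i$ draws is at most $i^2/l$. With $u^*=\max u$, it follows that $|b_i-\bar\alpha^i|\le(u^*/\sqrt N)^i\,i^2/l$. Therefore
$$\sum_i\binom li(b_i-\bar\alpha^i)^2\le l^{-2}\sum_i\frac{i^4(u^*)^{2i}}{i!}\to0.$$
So the symmetrized laws approach, in total variation, those of independent samples from $f_{p\pm\bar\alpha\zeta}$. The argument of the first paragraph applies to these. ∎

Comparisons of symmetrized laws with product laws go back to Hannan and Robbins [9]. For the use of orthogonal expansions in this connection see [7].

**THEOREM 3.1.** *Under (V),*
$$\liminf\mathcal B_N\ge\kappa_0\,\frac J{2\sqrt I},\qquad \liminf\mathcal B^s_N\ge\sqrt{\frac2\pi}\,\frac J{2\sqrt I}.$$
*The same bounds hold for $\mathcal R_N$ and $\mathcal R_N^s$ respectively.*

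PROOF. We apply Le Cam's two-point argument at each stage. Because $\phi$ has one-sided directional derivatives and $u\geq0$,
$$\sum_k\phi(p_k^\pm)-N\phi(\bar p^\pm)=o(\sqrt N).$$
The two quantities $(p_k^\pm,r_k)-\phi(p_k^\pm)$ are nonnegative, and their sum is at least
$$2\phi(p)-\phi(p_k^+)-\phi(p_k^-)\ge J\alpha_k.$$
Their expectations, under $\mathbf p^+$ and $\mathbf p^-$ respectively, therefore add to at least $J\alpha_kA_k$. If $\mathbf t$ is symmetric, $A_k$ may be replaced by $A_k^s$. Averaging the two regrets and using Lemma 3.1, we get
$$\liminf\mathcal B_N\ge\frac J2\int_0^1u(t)\,2Q\Big(\Big\{\int_0^tu^2\Big\}^{1/2}\Big)dt,\tag{3.1}$$
$$\liminf\mathcal B^s_N\ge\frac J2\int_0^1u(t)\,2Q\Big(t^{-1/2}\int_0^tu\Big)dt.\tag{3.2}$$
Both inequalities extend to uniform limits of step functions.

For (3.1), define $x(t)$ and $u(t)$ on $[0,1)$ by
$$8\int_0^{x(t)}yQ(y)^2dy=\kappa_0^2t,\qquad u(t)=\frac{\kappa_0}{2Q(x(t))}.\tag{3.3}$$
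This is possible by (2.2). Differentiation gives $(x^2)'=u^2$, so the integrand in (3.1) is identically $\kappa_0$. Replace $u$ by zero after $1-\varepsilon$, and let $\varepsilon\to0$.

For (3.2), take $u=A/\varepsilon$ on $(1-\varepsilon,1]$ and $u=0$ elsewhere. The integral is at least $\int_0^A2Q(y/\sqrt{1-\varepsilon})\,dy$. As $A\to\infty$ and $\varepsilon\to0$, this tends to $2U(0)=\sqrt{2/\pi}$. The last assertion follows from (2.3). ∎

## 4. Testing procedures which discount the past

Now let $m=n=2$ and $P_1\ne P_2$. A correct decision costs nothing, and an error costs $b>0$ in state 1 and $a>0$ in state 2. As in [15], take $\mu=aP_2+bP_1$ and $Z=bf_1=1-af_2$. Let $\nu$ be the image of $\mu$ under $Z$.

If state 2 has probability $\eta$, a test which decides 2 with probability $q(x)$ has risk $a\eta-\int q(\eta-Z)\,d\mu$. The Bayes envelope is thus
$$\psi(\eta)=a\eta-\int(\eta-z)^+d\nu(z),$$
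and $w(z)=\nu\{z\}$.

Write $p_k=(1-\eta_k,\eta_k)$. For a given $z$ put $\xi_k=\eta_k-z$. A *rule at $z$* is a sequence of functions $q_k$ of $X_1,\dots,X_{k-1}$ with values in $[0,1]$. Its regret is
$$d_N(z)=\Big(\sum\xi_k\Big)^+-\sum\xi_kEq_k=\max\Big\{\sum\xi_kE(1-q_k),\ -\sum\xi_kEq_k\Big\}.\tag{4.1}$$
A measurable family of such rules defines a procedure, which at stage $k$ decides 2 with the probability $q_k$ belonging to $z=Z(X_k)$. For this procedure
$$D_N=\int d_N(z)\,d\nu(z).\tag{4.2}$$
At $z=0$ and $z=1$ a constant rule gives $d_N=0$, so only $0<z<1$ need be considered.

Put $\tau=I(z)^{-1/2}$, and define the bounded function
$$Y=\frac{\tau(f_2-f_1)}{(1-z)f_1+zf_2}.$$
For $Y_k=Y(X_k)$ and a constant $c=c(z)$,
$$EY_k=\xi_k/\tau,\qquad EY_k^2=1+c\,\xi_k.\tag{4.3}$$
Under the prior $z$, the posterior probability of state 2 is $z+\rho\tau Y$, and its variance is $\rho z(1-z)$. At a corner this posterior lies strictly between 0 and 1 with positive probability, so $\rho<1$.

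Fix a bounded $h$ with $Eh(X_k)=\eta_k$, for example $z+\tau Y$ evaluated at $z=\frac12$. Choose $H$ with $|h-z|\le H$ for all $z\in[0,1]$. The Schwarz inequality applied to $\int(h-z)(f_2-f_1)\,d\mu=1$ gives $\tau\le H$. Hence $\sum_z\Lambda(z)<\infty$, and the maxima over corners used in this paper are attained. They are taken to be zero if there are no corners.

We need one standard potential inequality (compare [4]). Let $F_W(s)=(s+W)^2/(4W)$ for $|s|<W$, and $F_W(s)=s^+$ otherwise. Then $F_W\ge s^+$, $0\le F_W'\le1$, and $F_W'$ has Lipschitz constant $1/(2W)$. With $y_k=h(X_k)-z$ and $S_k=y_1+\dots+y_k$, Taylor's formula gives
$$\sum_{k=i+1}^jF_W'(S_{k-1})\,y_k\ \ge\ S_j^+-F_W(S_i)-\frac{(j-i)H^2}{4W}.\tag{4.4}$$
The *basic rule* for $l$ stages is $q_k=F_W'(S_{k-1})$ with $W=H\sqrt l$. Since $Eq_ky_k=\xi_kEq_k$, (4.4) and Jensen's inequality show that it has $d_l(z)\le H\sqrt l/2$.

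We now describe the weighted rules. Let $0\le v<1$. A *schedule* on $[0,T]$ is a pair $(\omega,s)$ of positive, continuous, piecewise continuously differentiable functions, with $\omega$ nondecreasing. Here $\omega$ will be a weight and $s$ an amount of smoothing. Put
$$\lambda=\frac{\omega'}\omega,\qquad g=\frac1\omega\Big\{s^2+(1-v)\int_0^t\omega^2\Big\}^{1/2},$$
$$\chi(x,t)=\Big(g'+\frac v{2g}\Big)\gamma(x)+\lambda g\,xQ(x).$$
The *$v$-cost* of the schedule is
$$T^{-1/2}\Big\{g(0)\gamma(0)+\int_0^T\sup_x\chi(x,t)\,dt\Big\}.\tag{4.5}$$
Let $K(v)$ be the infimum of the $v$-costs. The schedule $(\omega(Tt),T^{-1/2}s(Tt))$ on $[0,1]$ has the same cost, so we may take $T=1$ when convenient.

**LEMMA 4.1.** *Let $0<z<1$ and $\rho(z)<1$. Put $v=\rho(z)$ in the compound case and $v=0$ in the drifting case. For every schedule with $v$-cost $K$, there are rules at $z$ such that*
$$\limsup N^{-1/2}\sup_{\mathbf p}d_N(z)\le\tau K.$$

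PROOF. Take $T=1$, and write $\omega_k=\omega(k/N)$ and $s_k=s(k/N)$.

(i) *The weighted rule.* Define
$$M_k=N^{-1/2}\sum_{j\le k}\omega_jY_j,\qquad q_k=1-Q(M_{k-1}/s_k).\tag{4.6}$$
Let $G(y,t)=sU(y/s)/\omega\ge0$. Then $G_y=-Q(y/s)/\omega$, $G_{yy}=\gamma(y/s)/(s\omega)$, and $G_{yyy}$ is bounded. Hence
$$\begin{aligned}G\big(M_k,\tfrac kN\big)-G\big(M_{k-1},\tfrac{k-1}N\big)={}&-\frac{(1-q_k)Y_k}{\sqrt N}+\frac{Y_k^2\,\omega_k\gamma(M_{k-1}/s_k)}{2Ns_k}\\&+\int_{(k-1)/N}^{k/N}G_t(M_{k-1},t)\,dt+O(N^{-3/2}).\end{aligned}$$
Take expectations by (4.3) and sum over $k$. The terms $c\xi_k$ contribute
$$\frac{c\tau}{2\sqrt N}\,E\sum_k(M_k-M_{k-1})\frac{\gamma(M_{k-1}/s_k)}{s_k}.$$
The $k$th summand equals $Q(M_{k-1}/s_{k-1})-Q(M_k/s_k)+O(1/N)$. The sum therefore telescopes up to a bounded error, and the contribution is $O(N^{-1/2})$.

Set
$$\mathcal A(y,t)=G_t+\tfrac12\omega^2G_{yy}=\Big(\frac{s'}\omega+\frac\omega{2s}\Big)\gamma(y/s)-\frac{\lambda s}\omega U(y/s).\tag{4.7}$$
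The function $\omega^2G_{yy}$ is Lipschitz in $t$, uniformly in $y$. Dropping the final value of $G$, we obtain a bound for the first entry of the maximum in (4.1). Changing the signs of $Y$ and $\xi$ gives a bound for the second. Thus, uniformly over all sequences of priors,
$$\frac{d_N(z)}{\tau\sqrt N}\le g(0)\gamma(0)+\max_\pm\int_0^1E\mathcal A(\pm M_{\lceil tN\rceil-1},t)\,dt+O(N^{-1/2}).\tag{4.8}$$
Since $\lambda\ge0$, we have $\mathcal A\le C\gamma(y/s)$. In particular the weighted rule always has $d_N\le C\sqrt N$.

(ii) *Removal of large oscillations.* The variance of $M_k$ depends on $\mathbf p$, and we must prevent this from being exploited. Let $L=\lceil\sqrt N\rceil$ in the compound case, and $L=\lceil\{N/(1+V_N)\}^{1/2}\rceil$ in the drifting case. Then $L\to\infty$ and $L=o(N)$, and in the drifting case $LV_N=o(N)$.

Divide the stages into blocks of length $L$, the last possibly shorter. Let $T_i$ be the sum of the $\xi_k$ in block $i$, and put
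$$\Gamma=\sum T_i^+-\Big(\sum T_i\Big)^+=\min\Big\{\sum T_i^+,\sum T_i^-\Big\}.$$
The basic rule, restarted in every block, has $d_N\le HN/\sqrt L-\Gamma$.

Our final rule is the convex combination which gives weight $L^{1/4}N^{-1/2}$ to this restarted rule and the remaining weight to (4.6). The regret is affine in the rule, and the restarted rule contributes at most
$$HL^{-1/4}-L^{1/4}\Gamma/N$$
to $N^{-1/2}d_N$. If $\Gamma\ge NL^{-1/8}$, the final rule therefore has negative regret for large $N$. It remains to show that the right side of (4.8) has upper limit at most $K$ along any choice of sequences with $\Gamma=o(N)$.

(iii) *The normal limit.* Fix $t>0$ at which the schedule is differentiable, and let $k=\lceil tN\rceil-1$. As $\mathcal A$ is bounded above, Fatou's lemma reduces the claim to
$$\limsup E\mathcal A(\pm M_k,t)\le\sup_x\chi(x,t).\tag{4.9}$$
We may pass to a subsequence along which $EM_k$ converges in $[-\infty,\infty]$. The variance of $M_k$ is bounded. If the limit is infinite, the left side of (4.9) is at most 0, because $\mathcal A\le C\gamma(y/s)$. The right side is at least $\chi(+\infty,t)=0$.

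Suppose that the limit is finite. For any Lipschitz function $f$,
$$\sum_{j\le k}f(j/N)\xi_j={\sum_i}'f(t_i)T_i+O(L).\tag{4.10}$$
Here $\sum'$ runs over the complete blocks before stage $k+1$, and $Nt_i$ is the first stage of block $i$.

For $f=\omega$ the left side is $\tau\sqrt N\,EM_k=o(N)$. One of $\sum T_i^\pm$ is $o(N)$, and $\omega$ is bounded away from 0 and $\infty$. Hence $\sum'|T_i|=o(N)$. Taking $f=\omega^2$ in (4.10) now gives $\sum_{j\le k}\omega_j^2\xi_j=o(N)$.

By (4.3), $\operatorname{Var}Y_j=1+c\xi_j-\xi_j^2/\tau^2$. In the compound case $\xi_j^2=\rho\tau^2+(1-2z)\xi_j$. In the drifting case
$$\sum_{j\le k}\xi_j^2\le\sum_{j\le k}|\xi_j|\le{\sum}'|T_i|+LV_N+L=o(N).$$
In both cases, then, $\operatorname{Var}M_k\to(1-v)\int_0^t\omega^2$. By the central limit theorem $\pm M_k$ converges in law to a normal variable $M$ with this variance. Since $\mathcal A$ is Lipschitz in $y$ and the second moments are bounded, $E\mathcal A(\pm M_k,t)\to E\mathcal A(M,t)$.

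With $x=EM/(g\omega)$, convolution of normal laws gives
$$E\,\frac{\gamma(M/s)}s=\frac{\gamma(x)}{g\omega},\qquad E\,sU(M/s)=g\omega\,U(x).$$
Also $ss'+\omega^2/2=g\omega(g\omega)'+v\omega^2/2$. Substitution in (4.7) yields
$$E\mathcal A(M,t)=\Big(g'+\lambda g+\frac v{2g}\Big)\gamma(x)-\lambda gU(x)=\chi(x,t).$$
This proves (4.9). ∎

**LEMMA 4.2.** *For $0\le v<1$, we have $2K(v)\le\kappa(v)$ and $2K(v)<\sqrt{2/\pi}$.*

PROOF. On an interval where $s$ is constant, the definition of $g$ gives
$$2gg'+2\lambda g^2=1-v.\tag{4.11}$$
With $B(y)=v\gamma(y)+(1-v)yQ(y)$, it follows that on such an interval
$$\chi(y,t)=\frac{\gamma(y)}{2g}-\lambda gU(y)=g'U(y)+\frac{B(y)}{2g}.\tag{4.12}$$

First let $v>0$, and write $\kappa=\kappa(v)$. By (2.2), $8\int_0^\infty QB=\kappa^2$. For $0\le t<1$ define $x=x(t)$ and a schedule by
$$8\int_0^{x}QB\,dy=\kappa^2t,\qquad \omega=\exp\int_0^{x}\frac{y\gamma(y)}{B(y)}\,dy,\qquad s\equiv\frac{2B(0)}\kappa.\tag{4.13}$$
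We claim that $g=2B(x)/\kappa$. This function has the right initial value. Since $x'=\kappa^2/(8QB)$, it satisfies
$$2gg'=B'(x)/Q(x),\qquad 2\lambda g^2=x\gamma(x)/Q(x).$$
As $B'=(1-v)Q-x\gamma$, it solves (4.11), and the claim follows.

By (4.12),
$$\frac{\partial\chi}{\partial y}=\frac{Q(y)}{2g}\Big\{\frac{x\gamma(x)}{Q(x)}-\frac{y\gamma(y)}{Q(y)}\Big\}.$$
The function $y\gamma(y)/Q(y)$ is negative for $y<0$ and increasing for $y\ge0$. So $\chi(\cdot,t)$ has its global maximum at $y=x(t)$. The maximum value is
$$g'U(x)+\frac\kappa4=\{gU(x)\}'+gQ(x)x'+\frac\kappa4=\{gU(x)\}'+\frac\kappa2.$$
The cost on $[0,T]$ is therefore $T^{-1/2}\{g(T)U(x(T))+\kappa T/2\}$. It tends to $\kappa/2$ as $T\uparrow1$.

For $v=0$, observe that the $0$-cost of $(\omega,s/\sqrt{1-v'})$ is at most $(1-v')^{-1/2}$ times the $v'$-cost of $(\omega,s)$. Letting $v'\downarrow0$ gives $2K(0)\le\kappa_0$.

For the strict inequality put $g_0=\frac12\sqrt{1-v}$. Choose a number $\lambda$ so large that
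$$\frac{\gamma(y)}{2g_0}-\lambda g_0U(y)\le\frac{\gamma(0)}4\quad\text{for all }y.$$
This is possible because $U>0$ and $\gamma$ vanishes at infinity. Let $\delta=\min\{1,\lambda^{-1}\log2\}$.

On $[0,1]$ take $\omega=1$ and $s^2=1+\varepsilon-t$. Then $g^2=1+\varepsilon-vt$ and $\chi=0$. On $[1,1+\delta]$ keep $s$ constant and take $\omega=e^{\lambda(t-1)}$. There $g\ge g_0$, so $\chi\le\gamma(0)/4$ by (4.12). The cost is at most
$$\gamma(0)\,\frac{\sqrt{1+\varepsilon}+\delta/4}{\sqrt{1+\delta}},$$
which is less than $\gamma(0)=\frac12\sqrt{2/\pi}$ for small $\varepsilon$. ∎

Inserting these rules directly in (4.2) would give a sum over the corners. The next lemma replaces the sum by a maximum.

**LEMMA 4.3.** *With the maximum taken over the corners,*
$$\limsup\mathcal R_N\le\max_z2\Lambda(z)K(\rho(z)),\qquad \limsup\mathcal B_N\le2\Lambda K(0).$$

PROOF. Fix $\varepsilon>0$, and let $\mathcal E$ be the finite set of corners with $w(z)\ge\varepsilon$. Put $l=\lfloor N^{3/4}\rfloor$ and $W=N^{2/3}$. At each $z\in(0,1)$ use the basic rule for the first $l$ stages, and then proceed as follows.

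If $|S_l|\ge W$, continue with $q_k=F_W'(S_{k-1})$. If $|S_l|<W$, discard the past and start a new rule for $N-l$ stages. For $z\notin\mathcal E$ the new rule is the basic rule. For $z\in\mathcal E$ it is a rule from Lemma 4.1; in the drifting case we apply that lemma with the bound $\max_{j\le2N}V_j$, which also satisfies (V).

For large $N$ the new rule can be chosen to have regret at most $b(z)\sqrt N$, where $b(z)=\tau K(v)+\varepsilon$ on $\mathcal E$ and $b(z)=H/2$ elsewhere.

By (4.4),
$$E\sum_{k\le l}q_ky_k\ge ES_l^+-H\sqrt l/2.$$
Let $S'=\sum_{k>l}\xi_k$. Given $X_1,\dots,X_l$, the expectation of $\sum_{k>l}q_ky_k$ is at least
$$(S_l+S')^+-S_l^+-\frac{NH^2}{4W}-b(z)\sqrt N\,1\{|S_l|<W\}.$$
When $|S_l|\ge W$ this follows from (4.4), because $F_W(S_l)=S_l^+$. Otherwise it follows from $(S')^+\ge(S_l+S')^+-S_l^+$. Adding the two bounds and using Jensen's inequality, we obtain
$$N^{-1/2}d_N(z)\le b(z)\Pr\{|S_l|<W\}+o(1),$$
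uniformly in $z$ and $\mathbf p$.

For given observations, the set of $z$ with $|S_l|<W$ is an interval of length $2W/l\to0$. For large $N$, every such interval contains at most one point of $\mathcal E$, and its intersection with $(0,1)\setminus\mathcal E$ has $\nu$-measure at most $2\varepsilon$. Thus (4.2) gives
$$N^{-1/2}D_N\le\max_{z\in\mathcal E}w(z)b(z)+\varepsilon H+o(1).$$
Let $\varepsilon\to0$, and recall that $w\tau=2\Lambda(z)$. ∎

## 5. Main theorems

Throughout this section the component is the testing problem of Section 4, with $P_1\neq P_2$.

**THEOREM 5.1.** *Under (V),*
$$\lim\mathcal B_N=\sqrt{1-2/\pi}\;\Lambda,\qquad\liminf\mathcal B_N^s\ge\sqrt{2/\pi}\;\Lambda.$$

PROOF. Apply Theorem 3.1 with $p=(1-z,z)$ and $\zeta=(-1,1)$, for which $J=w(z)$ and $I=I(z)$. The upper bound follows from Lemmas 4.2 and 4.3. ∎

**THEOREM 5.2.** *In the compound case,*
$$\sqrt{1-2/\pi}\;\Lambda\le\liminf\mathcal R_N\le\limsup\mathcal R_N\le\max_z\kappa(\rho(z))\Lambda(z).$$
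*If there is at least one corner, then also*
$$\limsup\mathcal R_N<\sqrt{2/\pi}\;\Lambda\le\liminf\mathcal R_N^s.$$

PROOF. The lower bounds follow from Theorem 5.1 and (2.3), and the upper bounds from Lemmas 4.2 and 4.3. The strict inequality is preserved because the maximum in Lemma 4.3 is attained. ∎

**THEOREM 5.3.** *If there is exactly one corner, then $\mathcal R_N^s\to\sqrt{2/\pi}\,\Lambda$. Under (V), $\mathcal B_N^s$ has the same limit.*

PROOF. Only the upper bound for $\mathcal R^s_N$ remains to be proved. At the corner use (4.6) with $\omega=1$ and $s^2=1+\varepsilon-t$. This is the normal form of Cover's rule [5], [6], applied to the estimates. It is symmetric, and $\mathcal A=0$. By (4.8), its regret is at most $\tau\sqrt N\{\gamma(0)\sqrt{1+\varepsilon}+o(1)\}$.

For the other $z\in(0,1)$ we follow the idea of [15, Theorem 5.4]. Use the symmetric rule $q_k=F'_{W_k}(S_{k-1})$ with $W_k=H\sqrt k$, and let $F_0(s)=s^+$. We have $0\le\partial F_W/\partial W\le\frac14$, and $F_W(s)=s^+$ for $|s|\ge W$. Hence
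$$F_{W_k}(S_k)-F_{W_{k-1}}(S_{k-1})\le q_ky_k+\frac H{2\sqrt k}\,1\{|S_{k-1}|\le2W_k\},$$
and so
$$d_N(z)\le\frac H2\sum_kk^{-1/2}\Pr\{|S_{k-1}|\le2W_k\}.$$
The event shown confines $z$ to an interval of length $O(k^{-1/2})$. On $(0,1)$ with the corner removed, $\nu$ has no atoms. These values of $z$ therefore contribute $o(\sqrt N)$ to (4.2), uniformly in $\mathbf p$. Let $\varepsilon\to0$. ∎

We next show that the upper bound in Theorem 5.2 has the correct term of order $\rho$. The independent states used in Section 3 do not give this term. We use instead blocks in which the number of occurrences of each state is prescribed.

**THEOREM 5.4.** *There is an absolute constant $C_0$ such that, for every corner $z$ and with $\rho=\rho(z)$,*
$$\liminf\mathcal R_N\ge\Lambda(z)\{\kappa(\rho)-C_0\rho^{6/5}\}.$$

PROOF. By taking $C_0$ large we may assume $\rho<4^{-5}$. Put $\delta=\rho^{4/5}$ and $\beta=\{(1-\rho)\delta\}^{1/2}$, so that $\beta^2\ge\delta/2>2\rho$.

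Fix finitely many positive numbers $\Delta_0,\Delta_1,\dots$ with sum 1. Divide the stages into consecutive blocks of lengths $N_i\sim\Delta_iN$. Draw a fair sign $\sigma$. Given $\sigma$, assign state 2 to a prescribed number
$$zN_i+\sigma\beta\tau\sqrt{N_i}+O(1)$$
of the stages of block $i$. These stages are chosen uniformly at random, independently in different blocks. The maximum regret of any procedure is at least its average regret under this distribution.

(i) *Reduction to prediction.* Let $\hat\eta_k=\Pr\{\theta_k=2\mid X_1,\dots,X_{k-1}\}$, and let $\bar\eta$ be the overall proportion of 2's. The average regret is at least
$$\sum_kE\psi(\hat\eta_k)-NE\psi(\bar\eta).$$
Suppose that $j$ stages of the block remain, counting stage $k$. Then $\hat\eta_k$ is the conditional expectation of the proportion of 2's among them. The hypergeometric variance gives
$$E(\hat\eta_k-z)^2\le C/j.\tag{5.1}$$
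Hence $\sum E|\hat\eta_k-z|=O(\sqrt N)$ and $\sum E(\hat\eta_k-z)^2=O(\log N)$.

Now $\psi(z+y)$ equals an affine function of $y$, minus $w(z)|y|/2$, plus a remainder bounded by $\varepsilon|y|+C_\varepsilon y^2$ for every $\varepsilon>0$. The affine terms cancel, since $\sum E\hat\eta_k=NE\bar\eta$. Therefore
$$\sqrt N\,\mathcal R_N\ge\frac{w(z)}2\Big\{\beta\tau\sum_i\sqrt{N_i}-\sum_kE|\hat\eta_k-z|\Big\}+o(\sqrt N).\tag{5.2}$$

(ii) *The limit of $\hat\eta_k$.* We use the following local limit theorem (see [11]). If $T$ is a sum of independent Bernoulli variables and has variance $s^2>0$, then, for an absolute constant $C$ and all integers $j$,
$$\big|s\Pr\{T=j\}-\gamma\big((j-ET)/s\big)\big|\le C/s.\tag{5.3}$$

Consider a block of length $l$ in which $\lfloor tl\rfloor$ observations have been made, where $0<t\le1$. Let $\Xi_l=l^{-1/2}\sum Y_k$, the sum being over these observations. Let $T'$ and $T''$ be the sums of $1\{\theta_k=2\}-z$ over the observed and the unobserved stages of the block.

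Let $P_0$ be the law under which the states are independent with prior $z$. Under $P_0$, $\Xi_l$ tends in law to $N(0,t)$. Given the observations, $T'$ and $T''$ are independent translated Bernoulli sums. Their conditional means are $\rho\tau\sqrt l\,\Xi_l$ and 0. Their conditional variances are
$$\rho\tau^2(1-\rho)tl+o_P(l)\qquad\text{and}\qquad\rho\tau^2(1-t)l+O(1).$$

The law of the block given $\sigma$ is $P_0$ conditioned on the prescribed value $\sigma\beta\tau\sqrt l+O(1)$ of $T'+T''$. By Bayes' formula and (5.3), the likelihood ratio of its observations with respect to $P_0$ is
$$(1-\rho t)^{-1/2}\exp\Big\{\frac{\beta^2}{2\rho}-\frac{(\sigma\beta-\rho\Xi_l)^2}{2\rho(1-\rho t)}\Big\}+o_P(1).\tag{5.4}$$
The main term is the ratio, at $\Xi_l$, of the $N(\sigma\beta t,\,t(1-\rho t))$ density to the $N(0,t)$ density. Its limit has mean one. By Le Cam's first and third lemmas [14, Chapter 6], the laws given $\sigma$ are contiguous to $P_0$, and under them
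$$\Xi_l\to\Xi\sim N(\sigma\beta t,\,t(1-\rho t)).$$
By (5.4), half the log likelihood ratio of $\sigma=1$ to $\sigma=-1$ is $\beta\Xi_l/(1-\rho t)+o_P(1)$. For a complete block its limit law is $N(\sigma\delta,\delta)$.

Let $t<1$. Given $\sigma$ and the observations, the mean of $T''$ is its $P_0$-mean weighted by the probability that $T'$ makes up the prescribed total. Apply (5.3) to $T'$, and the central limit theorem to $T''/\sqrt l$, which is bounded in mean square. This gives the normal regression formula
$$E(T''\mid\sigma,\text{observations})=\frac{1-t}{1-\rho t}\,\tau\sqrt l\,(\sigma\beta-\rho\Xi_l)+o_P(\sqrt l).$$
The unobserved stages are exchangeable, so we may divide by their number to obtain the conditional mean of the next summand. The posterior mean of $\sigma$ is the hyperbolic tangent of half the log likelihood ratio. Thus, at the fraction $t$ of block $i$,
$$\frac{\sqrt{N_i}}\tau(\hat\eta_k-z)\to\frac{\beta\tanh\ell-\rho\Xi}{1-\rho t}\quad\text{in law},\qquad \ell=\ell_0+\frac{\beta\Xi}{1-\rho t}.$$
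Here, given $\sigma$, the variable $\ell_0$ is $N(\sigma i\delta,i\delta)$ and independent of $\Xi$.

The bound (5.1) gives uniform integrability, and also a dominating function $C(1-t)^{-1/2}$. So (5.2) becomes
$$\liminf\mathcal R_N\ge\Lambda(z)\sum_i\sqrt{\Delta_i}\,c_i,\qquad c_i=\beta-\int_0^1\frac{E|\beta\tanh\ell-\rho\Xi|}{1-\rho t}\,dt.$$
The numbers $c_i$ do not depend on the $\Delta_i$. Provided some $c_i$ is positive, optimizing over the lengths and the number of blocks gives
$$\liminf\mathcal R_N\ge\Lambda(z)\Big\{\sum_{i\ge0}(c_i^+)^2\Big\}^{1/2}.\tag{5.5}$$
If no $c_i$ is positive, (5.5) follows from Theorem 5.2.

(iii) *Evaluation of (5.5).* From here on $C$ is absolute. By symmetry we may take $\sigma=1$. Then $\ell$ is $N(x^2,x^2)$, where
$$x^2=i\delta+\frac{\beta^2t}{1-\rho t}\le(i+t)\delta,$$
and $\operatorname{Cov}(\Xi,\ell)=\beta t$. Since $\tanh\ell$ is the posterior mean of $\sigma$,
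$$E|\tanh\ell|=E\operatorname{sgn}\ell=1-2Q(x).$$
Normal integration by parts gives
$$E\,\Xi\operatorname{sgn}\ell=\beta t\{1-2Q(x)+2\gamma(x)/x\}.$$
Put $R=\beta|\tanh\ell|-\rho\Xi\operatorname{sgn}\ell$, so that $|\beta\tanh\ell-\rho\Xi|=R+2R^-$. Then
$$c_i=\int_0^1\Big\{2\beta Q(x)+\frac{2\rho\beta t\,\gamma(x)/x-2ER^-}{1-\rho t}\Big\}dt.\tag{5.6}$$

We have $R^-\le\rho|\Xi|$ and $|\tanh\ell|\ge\frac12\min\{|\ell|,1\}$. Thus $R<0$ requires
$$|\Xi|>\beta/(2\rho)\qquad\text{or}\qquad|\ell|<2\rho|\Xi|/\beta.$$
The first event contributes at most $2\rho^2E\Xi^2/\beta$ to $ER^-$. For $i=0$ the second is impossible, because $|\ell|\ge\beta|\Xi|$ and $\beta^2>2\rho$. For $i\ge1$ its probability given $\Xi$ is at most $C\rho|\Xi|/(\beta\sqrt{i\delta})$.

Put $x_i=\{(i+1)\delta\}^{1/2}$. Since $E\Xi^2\le2$, we obtain $ER^-\le C\beta\rho^2\delta^{-1}(1+1/x_i)$. Hence (5.6) gives $c_i\ge\beta(Q_i+\varepsilon_i)$, where
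$$Q_i=\frac1\delta\int_{i\delta}^{(i+1)\delta}2Q(\sqrt y)\,dy,\qquad \varepsilon_i=\rho\,\frac{\gamma(x_i)}{x_i}-\frac{C\rho^2}\delta\Big(1+\frac1{x_i}\Big).$$
By convexity,
$$(c_i^+)^2\ge(1-\rho)\,\delta\,(Q_i^2+2Q_i\varepsilon_i).$$

The function $2Q(\sqrt y)$ decreases from 1 to 0, and by (2.2) the integral of its square is $\kappa_0^2$. Its oscillations on the intervals $[i\delta,(i+1)\delta]$ are each at most $\sqrt\delta$, and they add to 1. Therefore
$$\delta\sum Q_i^2\ge\kappa_0^2-\delta^{3/2}.$$
Monotonicity also gives
$$\delta\sum2Q_i\frac{\gamma(x_i)}{x_i}\ge8\int_{\sqrt\delta}^\infty Q\gamma\,dx\ge1-2\sqrt\delta,$$
$$\delta\sum Q_i\Big(1+\frac1{x_i}\Big)\le\int_0^\infty2Q(\sqrt y)(1+y^{-1/2})\,dy<\infty.$$
Combining these estimates, and recalling that $\delta=\rho^{4/5}$, we find
$$\sum(c_i^+)^2\ge(1-\rho)\big\{\kappa_0^2+\rho-\delta^{3/2}-2\rho\sqrt\delta-C\rho^2/\delta\big\}\ge\kappa(\rho)^2-C\rho^{6/5}.$$
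Since $\kappa(\rho)\ge\kappa_0$, the theorem follows from (5.5). ∎

**COROLLARY 5.1.** *The factor $\sqrt{1-2/\pi}$ in Theorem 5.2 cannot be increased. In a problem with exactly one corner, every limit point of $\mathcal R_N/\mathcal R_N^s$ lies in $[\sqrt{\pi/2-1},\,1)$. The lower endpoint, $0.7555\ldots$, is the best possible over such problems.*

PROOF. The interval comes from Theorems 5.2 and 5.3. For sharpness let $a=b=1$, and let $X$ reveal the state with probability $\varepsilon$ and be blank otherwise. The only corner is $z=\frac12$, where $w=2(1-\varepsilon)$, $I=4\varepsilon$ and $\rho=\varepsilon$. Let $\varepsilon\to0$ in the upper bound of Theorem 5.2. ∎

EXAMPLE. Section 5 of [15] uses the distributions $P_1=(.1,.5,.4)$ and $P_2=(.4,.5,.1)$, with $a=b=1$. The corners are $.2$, $.5$ and $.8$. At $.5$ we have $w=1$, $I=.72$, $\rho=.18$ and $\Lambda(.5)\approx.589$. At the other two, $\Lambda(z)\approx.275$. Theorem 5.2 gives
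$$.355\le\liminf\mathcal R_N\le\limsup\mathcal R_N\le.408,\qquad\liminf\mathcal R_N^s\ge.470.$$

## 6. Comments

(i) The two choices of $u$ in Theorem 3.1 show why order matters. Against a symmetric procedure, the sequence stays at the corner and moves only at the end. The earlier observations then add noise which the procedure cannot discard. Against an arbitrary procedure, the least favorable drift (3.3) grows just fast enough to keep the regret per stage constant. Setting $v=0$ in (4.13) gives the weight $\omega=1/\{2Q(x(t))\}$, which is proportional to that drift.

(ii) The quantity $2d_N(\frac12)$ is the expected excess number of errors, over the best constant guess, in predicting a binary sequence from its noisy past. Lemmas 4.1 and 4.2 apply directly to this problem. The proofs of Theorems 3.1 and 5.4 apply with $\psi(\eta)=\min\{\eta,1-\eta\}$ and $w=2$. For a binary symmetric channel with error probability $(1-\varepsilon)/2$, $0<\varepsilon<1$, we have $\tau=1/(2\varepsilon)$ and $\rho=\varepsilon^2$. Hence, for sequences fixed in advance and known $N$, both the upper and the lower limit of the minimax regret divided by $\sqrt N$ equal
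$$\frac1{2\varepsilon}\Big\{\sqrt{1-\tfrac2\pi(1-\varepsilon^2)}+O(\varepsilon^{12/5})\Big\}.$$

(iii) We have not shown that $\mathcal R_N$ converges for a fixed problem with a corner. The formula $\kappa(\rho)\Lambda$ cannot give the limit for all $\rho$, because the strict inequality in Theorem 5.2 is the stronger bound when $\rho\ge2-\pi/2$. The best constant for procedures which do not use $N$ is also left open.

## REFERENCES

[1] BATHER, J. A. (1983). The minimax risk for the two-armed bandit problem. *Mathematical Learning Models—Theory and Algorithms*, 1–11. Springer, New York.

[2] BAYRAKTAR, E., EKREN, I. and ZHANG, X. (2022). A PDE approach for regret bounds under partial monitoring. arXiv:2209.01256.

[3] BHATT, A. and KOSTINA, V. (2025). Prediction with expert advice under additive noise. *Advances in Neural Information Processing Systems* **38**.

[4] CESA-BIANCHI, N. and LUGOSI, G. (2006). *Prediction, Learning, and Games.* Cambridge Univ. Press.

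[5] COVER, T. M. (1967). Behavior of sequential predictors of binary sequences. *Trans. Fourth Prague Conf. Information Theory*, 263–272.

[6] GREENSTREET, L., HARVEY, N. J. A. and PORTELLA, V. S. (2022). Efficient and optimal fixed-time regret with two experts. arXiv:2203.07577.

[7] HAN, Y. and NILES-WEED, J. (2024). Approximate independence of permutation mixtures. Preprint.

[8] HANNAN, J. F. (1956). The dynamic statistical decision problem when the component problem involves a finite number, $m$, of distributions (Abstract). *Ann. Math. Statist.* **27** 212.

[9] HANNAN, J. F. and ROBBINS, H. (1955). Asymptotic solutions of the compound decision problem for two completely specified distributions. *Ann. Math. Statist.* **26** 37–51.

[10] KOBZAR, V. A. and KOHN, R. V. (2022). A PDE-based analysis of the symmetric two-armed Bernoulli bandit. arXiv:2202.05767.

[11] PITMAN, J. (1997). Probabilistic bounds on the coefficients of polynomials with only real zeros. *J. Combin. Theory Ser. A* **77** 279–303.

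[12] RESLER, A. and MANSOUR, Y. (2019). Adversarial online learning with noise. *Proc. 36th Internat. Conf. Machine Learning.* arXiv:1810.09346.

[13] SAMUEL, E. (1963). Asymptotic solutions of the sequential compound decision problem. *Ann. Math. Statist.* **34** 1079–1094.

[14] VAN DER VAART, A. W. (1998). *Asymptotic Statistics.* Cambridge Univ. Press.

[15] VAN RYZIN, J. (1966). The sequential compound decision problem with $m\times n$ finite loss matrix. *Ann. Math. Statist.* **37** 954–975.

[16] WEISSMAN, T. and MERHAV, N. (1999). On prediction of individual sequences relative to a set of experts in the presence of noise. *Proc. Twelfth Conf. Computational Learning Theory*, 19–28.
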